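# Horizon-Independent Scenario Lattices without Markov, Mixing, or Continuity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for scenario lattices require a regular data process, and they typically call for more nodes per stage as the horizon grows. We show that neither is necessary for a fixed error per stage. Every $\mathbb R^d$-valued process with a uniform moment bound has a lattice with at most $W$ nodes per stage that reproduces the optimal values of a large class of $T$-stage programs up to $\varepsilon T$. The number $W$ depends neither on $T$ nor on the process, and one lattice serves the whole class. The programs have bounded $m$-dimensional decisions, uniformly locally Lipschitz stage profits, and deterministic constraints. The constraints are either arbitrary on binary decisions or convex with a uniform Slater condition. The proof combines a regularity theorem for stochastic processes with a reduction of such programs to a bounded number of nested time scales. It is an existence proof, and the resulting $W$ is far too large for computation. We also show that $W$ must be at least exponential in $m$, and that the result fails for binary programs with random hard constraints.

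## 1. Introduction

A multi-stage stochastic program is usually solved after its data process has been replaced by a finite model. Scenario trees can represent any process, but the standard guarantees require a size that is exponential in the number of stages $T$ (Shapiro 2006, Pflug and Pichler 2026). Scenario lattices are finite Markov chains, so their paths recombine. In applications they are often given a fixed number of nodes per stage, their *width*, however long the horizon is.

Wozabal (preprint) develops a stability theory for this approach. For a Markov process whose kernels are locally Lipschitz in the Fortet-Mourier metric, he bounds the error of a lattice by a weighted sum of distances between conditional distributions. He also raises the question of how many nodes each stage should receive. Unless the kernels contract, the weights in the bound grow with the remaining horizon. A fixed error per stage is then certified only for a width that grows with $T$.

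Other guarantees also rest on the structure of the process. Bally and Pagès (2003) and Kiszka and Wozabal (2022) treat Markov processes. Park and Hanasusanto (2025) obtain recombining models of size polynomial in $T$ for Markov processes with a density that is bounded below. Leon and Kara (2026) allow non-Markovian noise whose dependence on the past decays exponentially. For general processes and fixed $T$, finite Markov chains are dense in the nested distance (Bartl et al. 2021), but this gives no bound that is uniform in $T$.

This paper asks which processes admit lattices of bounded width. One might expect that some mixing is needed, because a process can reveal information long in advance and can fluctuate on many time scales. For the programs considered here, a moment bound turns out to be enough. Our contributions are the following:

1. We prove that a width independent of the horizon and of the process suffices for a fixed error per stage (Theorem 1). This holds simultaneously for all programs of a given dimension with normalized Lipschitz profits and deterministic constraints that are binary, or convex with a uniform Slater condition. We are not aware of an earlier result of this kind without assumptions on the dependence structure.
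2. We prove a regularity theorem for processes with finitely many values (Theorem 2). A lattice of bounded width preserves all expressions of bounded depth built from maxima, minima, and conditional expectations of arbitrarily long sums.
3. We show that the value of each program in our class is close to such an expression, with a depth independent of $T$ (Theorems 3 and 4).
4. We show that the width must be exponential in the dimension of the decisions, and that binary programs with random hard constraints can force a width exponential in $T$ (Theorem 5).

Several ideas come from earlier work. The energy arguments follow the regularity method of Szemerédi (1978), Frieze and Kannan (1999), and Alon et al. (2000). Our expressions are related to the adapted functions of Hoover and Keisler (1984). Our lattices are nested versions of the multi-horizon trees of Kaut et al. (2014), and linking time scales by prices is a known decomposition technique (e.g., Rigaut et al. 2023). The binary case uses the factorization forests of Simon (1990), which Colcombet and Daviaud (2013) applied to the approximation of deterministic min-plus products.

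Section 2 states the main result. Section 3 proves the regularity theorem, and Section 4 treats the two problem classes. Section 5 contains the lower bounds, and Section 6 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$. Intervals are sets of consecutive stages, and $|I|$ is the number of stages in $I$.

## 2. Problem Definition and Main Result

### 2.1. Multi-Stage Stochastic Programs

Let $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ be an $\mathbb R^d$-valued process adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_1$ trivial. The filtration may contain any further information, such as forecasts. We consider

$$V=\sup\Big\{\mathbb E\sum_{t=1}^T\Pi_t(x_t,\boldsymbol\xi_t)\;:\;x_t\text{ is }\mathcal F_t\text{-measurable},\ x_t\in\mathcal X_t(x_{t-1})\Big\}.\tag{1}$$

Here $x_0$ is given, $x_t\in[-1,1]^m$, and the maps $\mathcal X_t$ are deterministic with compact graphs. The set $K$ of feasible trajectories $(x_1,\dots,x_T)$ is assumed to be nonempty. We fix $p\ge1$, $\kappa>0$, and $\eta\in(0,1]$.

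**Assumption 1.** *$\mathbb E\|\boldsymbol\xi_t\|^{p+1}\le\kappa$ for all $t$.*

**Assumption 2.** *For all $t$, all $x,x'\in[-1,1]^m$, and all $\xi,\xi'\in\mathbb R^d$,*

$$|\Pi_t(x,\xi)-\Pi_t(x,\xi')|\le\max(1,\|\xi\|,\|\xi'\|)^{p-1}\|\xi-\xi'\|,$$

$$|\Pi_t(x,\xi)-\Pi_t(x',\xi)|\le\max(1,\|\xi\|)^{p}\|x-x'\|_\infty .$$

**Assumption 3.** *One of the following holds.*

*(a) The graphs of the $\mathcal X_t$ are convex, and there is a $c\in K$ with $c-\eta(K-c)\subseteq K$.*

*(b) All decisions lie in $\{0,1\}^m$.*

Profits need not be concave, and all data may vary arbitrarily with $t$. The profit $\Pi_t$ may be the value of a recourse problem with any number of further variables. Random right-hand sides are therefore covered whenever the recourse is complete and its value satisfies Assumption 2.

**Example 1 (Linear constraints).** Condition (a) holds if one feasible trajectory has, in every inequality, at least $\eta/(1+\eta)$ times the largest slack of any feasible trajectory. Consider an initially empty storage with capacity $\bar L$ and flows in $[-1,1]$. Let $x_t$ consist of the flow and the level divided by $\bar L$. The trajectory with levels $\min(t,\bar L)/2$ gives $\eta=1/3$ for every $\bar L$, even if $\bar L$ grows with $T$.

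**Example 2 (Irreversible decisions).** Condition (b) covers optimal stopping, switching, and investment problems with at most $2^m$ states. No reachability between the states is required.

### 2.2. Lattices of Bounded Width

A scenario lattice is a finite, possibly inhomogeneous Markov chain with one initial node, in which every node carries a value in $\mathbb R^d$. Let $\tilde V$ be the value of (1) when the data are these values and the decision maker observes the nodes. Two nodes may carry the same value. They can be separated by a perturbation that changes $\tilde V$ arbitrarily little.

**Theorem 1.** *For every $\varepsilon>0$ there is a number $W=W(\varepsilon,d,m,p,\kappa,\eta)$ with the following property. For every $T$ and every process satisfying Assumption 1, there is a lattice with at most $W$ nodes per stage such that*

$$|V-\tilde V|\le\varepsilon T$$

*for all problems (1) that satisfy Assumptions 2 and 3.*

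*Moreover, the nodes of stage $t$ are the atoms of a $\sigma$-field $\mathcal N_t\subseteq\mathcal F_t$. Each of these problems has an $\varepsilon T$-optimal policy whose decision in stage $t$ depends only on $\mathcal N_1,\dots,\mathcal N_t$.*

**Remark 1.** The proof iterates tower-type recursions, so $W$ is computable but astronomically large. The second statement says that the nodes carry enough information for near-optimal decisions. We do not claim that the optimal policy of the lattice problem is itself near-optimal out of sample.

### 2.3. Reduction to Finite Spaces

By Assumption 1, there are a radius $R\ge1$, a finite subset $\Xi$ of the ball of radius $R$, and a rounding $\psi_t\in\Xi$ of $\boldsymbol\xi_t$ with

$$\mathbb E\big[\max(1,\|\boldsymbol\xi_t\|,\|\psi_t\|)^{p-1}\|\boldsymbol\xi_t-\psi_t\|\big]\le\varepsilon .$$

Both $R$ and $\Xi$ depend only on $\varepsilon,d,p,\kappa$. Replacing $\boldsymbol\xi$ by $\psi$ changes the value of every policy by at most $\varepsilon T$. We divide the profits by $4R^p$, subtract constants, and reduce $\varepsilon$ accordingly. We may then assume that on $\Xi$ the profits lie in $[0,1]$ and are 1-Lipschitz in $x$.

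We may also assume that the filtration is finite. Put $Y_T=\psi_T$ and $Y_t=(\psi_t,\mu_t)$, where $\mu_t$ is the conditional law of $Y_{t+1}$ given $\mathcal F_t$, rounded to a finite set with total variation error at most $\varepsilon/T$. Run the dynamic programming recursion with $\mu_t$ in place of the conditional law, and let $v$ be the result. Each step has error at most $\varepsilon$. Hence every policy earns at most $v+\varepsilon T$, while the greedy policy earns at least $v-\varepsilon T$. The greedy policy depends only on $Y$, so we may replace $\mathcal F_t$ by $\sigma(Y_1,\dots,Y_t)$.

From now on, all filtered spaces are finite and carry an adapted $\Xi$-valued process $\psi$.

**Definition 1 (Formulas).** Formulas and their depth are defined recursively.

1. If $f:\Xi\to\mathbb R$ satisfies $\max f-\min f\le1$, then $f(\psi_s)$ is a formula of depth $0$ on $\{s\}$.
2. If $\Theta_1,\dots,\Theta_r$ have depth at most $n$ and live on disjoint subintervals of $[s,t]$, and $c\in\mathbb R$, then $c+\mathbb E[\sum_k\Theta_k|\mathcal F_s]$ is a formula of depth at most $n+1$ on $[s,t]$. The number $r$ is arbitrary.
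3. The maximum and the minimum of two formulas of depth at most $n$ on the same interval are formulas of depth at most $n+1$ on that interval.

A formula can be evaluated on any filtered space, including the path space of a lattice. Let $c(\Theta)$ be the number obtained by replacing every $f(\psi_s)$ by $\min f$. By induction, a formula $\Theta$ on $I$ takes values in $[c(\Theta),c(\Theta)+|I|]$.

## 3. A Regularity Theorem for Stochastic Processes

In Section 3.1 we build lattices that reproduce forecasts of sums over arbitrary intervals. In Section 3.2 we iterate this construction to treat all formulas of bounded depth.

### 3.1. Lattices That Preserve Forecasts

**Definition 2 (Memories).** A *memory* consists of $\sigma$-fields $\mathcal N_t\subseteq\mathcal F_t$ and $\mathcal R_t\subseteq\mathcal N_t\cap\mathcal N_{t+1}$ such that, for all $s<u$, one of $\mathcal R_s,\dots,\mathcal R_{u-1}$ is contained in all the others. We denote it by $\mathcal R_{s,u}$ and put $\mathcal R_{s,s}=\mathcal N_s$.

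A memory defines a Markov chain on the atoms of the $\mathcal N_t$. In stage $t$, the chain forgets everything except the current atom of $\mathcal R_t$ and draws the next node conditionally on that atom. Its marginals are the true ones, and its transition operator is $\mathbb E[\,\cdot\,|\mathcal R_t]$. In a product of these operators, the smallest $\sigma$-field absorbs the others. The transition operator from stage $s$ to stage $u$ is therefore $\mathbb E[\,\cdot\,|\mathcal R_{s,u}]$.

Throughout this subsection, we fix $\varepsilon\in(0,1)$ and $\sigma$-fields $\mathcal A_u\subseteq\mathcal F_u$ with at most $a$ atoms each. The symbol $f_u$ denotes an $\mathcal A_u$-measurable variable with values in $[0,1]$. Define

$$H_u(\mathcal G)=\sum_{A\text{ atom of }\mathcal A_u}\mathbb E\,\mathbb P(A|\mathcal G)^2\in[0,1].$$

For $\mathcal G\subseteq\mathcal G'$, orthogonality and the Cauchy-Schwarz inequality give

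$$\big\|\mathbb E[f_u|\mathcal G']-\mathbb E[f_u|\mathcal G]\big\|_2^2\le a\big(H_u(\mathcal G')-H_u(\mathcal G)\big).\tag{2}$$

For $b<t$ and $\mathcal G\subseteq\mathcal F_b$, put

$$\operatorname{err}(b,t;\mathcal G)=\max_f\ \mathbb E\Big|\sum_{u=b+1}^t\big(\mathbb E[f_u|\mathcal F_b]-\mathbb E[f_u|\mathcal G]\big)\Big|\le t-b .$$

A *splitting* of an interval $J$ over $\mathcal G$ is a partition of $J$ into intervals, called pieces, together with $\sigma$-fields $\mathcal G\subseteq\mathcal G_s\subseteq\mathcal F_s$ for $s\in J$. These fields increase with $s$ and are constant on each piece. A *cut* is the last stage of a piece other than the final one. The *cost* of the splitting is the maximum of

$$\sum_i\big(\operatorname{err}(b_i,t_i;\mathcal G_{b_i})-\varepsilon(t_i-b_i)\big)$$

over all families of disjoint intervals $(b_i,t_i]\subseteq J$ in which every $b_i$ is a cut. A *refinement* of a splitting adds cuts and enlarges the fields.

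**Lemma 1.** *For $\delta\in(0,1)$ and $k\in\mathbb N$ there is an $N=N(a,k,\delta)$ such that every splitting of $J$ with at most $k$ pieces has a refinement of cost at most $4\delta|J|$. The refinement has at most $N$ pieces and multiplies the number of atoms by at most $N$.*

*Proof.* We first show that, for every $\gamma>0$, any splitting can be refined so that

$$\operatorname{err}(b,t;\mathcal G_b)\le\gamma|J|\quad\text{for all }b<t\text{ in }J.\tag{3}$$

The number of new cuts and the factor in the number of atoms will depend only on $a$ and $\gamma$.

Consider the variables $X=|J|^{-1}\sum_{u\in J}f_u\in[0,1]$. Each is the image of a coefficient vector of squared length at most $a|J|$ under a fixed linear map into $L^2$ with squared Hilbert-Schmidt norm $1/|J|$. By the singular value decomposition, all of them lie within $\sqrt{a/j}$ of one subspace of dimension at most $j$. They therefore contain a $\gamma/3$-net whose size depends only on $a$ and $\gamma$.

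For each $X$ in the net, follow the martingale $\mathbb E[X|\mathcal F_s]$. Mark the first stage of $J$. Then mark each stage at which the martingale has moved by more than $\gamma/3$ in $L^2$ since the last mark. By orthogonality there are at most $1+9/\gamma^2$ marks. Cut before each mark, and from then on adjoin the marked value, rounded to a multiple of $\gamma/3$.

Now every forecast $\mathbb E[X|\mathcal F_b]$, whether or not $X$ is in the net, is within $\gamma$ of a $\mathcal G_b$-measurable variable in $L^2$. It is then also within $\gamma$ of $\mathbb E[X|\mathcal G_b]$, which proves (3).

Starting from the given splitting $\mathcal G^0$, we obtain $\mathcal G^{j+1}$ from $\mathcal G^j$ by applying (3) with $\gamma_{j+1}=\delta^2/N_j$. Here $N_j$ is the resulting increasing bound on the number of pieces of $\mathcal G^j$. For $j\ge1$, put

$$l_j=\gamma_j|J|/\delta,\qquad h_j=\sum_{u\in J}H_u\big(\mathcal G^j_{u-l_j}\big),$$

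where a real index $r$ is read as $\max(\lfloor r\rfloor,\min J)$. Every summand of $h_j$ increases with $j$, and $h_j\le|J|$. Hence $h_{j+1}-h_j\le\delta^2|J|/a$ for some $j\le\lceil a/\delta^2\rceil$. We bound the cost of this $\mathcal G^j$.

An interval $(b,t]$ with $t-b\ge l_j$ has error at most $\delta(t-b)$ by (3). Such intervals contribute at most $\delta|J|$ in total. For the other intervals,

$$\operatorname{err}(b,t;\mathcal G^j_b)\le\gamma_{j+1}|J|+\sum_{u=b+1}^t\max_{f_u}\big\|\mathbb E[f_u|\mathcal G^{j+1}_b]-\mathbb E[f_u|\mathcal G^j_b]\big\|_1 .$$

There are at most $N_j$ intervals, so the first terms add up to at most $\delta^2|J|$. The stages with $u-b<l_{j+1}$ contribute at most $N_jl_{j+1}=\delta|J|$. Every remaining stage satisfies

$$\mathcal G^j_{u-l_j}\subseteq\mathcal G^j_b\subseteq\mathcal G^{j+1}_b\subseteq\mathcal G^{j+1}_{u-l_{j+1}} .$$

By (2), these stages contribute at most $\sqrt{a|J|(h_{j+1}-h_j)}\le\delta|J|$. □

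**Lemma 2.** *There is a memory with $\mathcal A_t\subseteq\mathcal N_t$, whose number of atoms per stage is bounded in terms of $a$ and $\varepsilon$ alone, such that*

$$\sum_i\mathbb E\Big|\sum_{u\in I_i}\big(\mathbb E[f_u|\mathcal F_{s_i}]-\mathbb E[f_u|\mathcal R_{s_i,u}]\big)\Big|\le4\varepsilon T\tag{4}$$

*for all disjoint intervals $I_i=[s_i,t_i]$ and all choices of the $f_u$.*

*Proof.* We will split $[T]$ over the trivial field, split each piece over its own field, and continue until all pieces are single stages. Let $\mathcal N_t$ be generated by $\mathcal A_t$ and the final field of stage $t$. Let $\mathcal R_t$ be the field $\mathcal G_t$ of the splitting that separates $t$ from $t+1$.

Suppose that $s<u$ are separated by a given splitting, and let $b$ be the cut that ends the piece of $s$. Then $\mathcal R_s,\dots,\mathcal R_{u-1}$ all contain $\mathcal R_b=\mathcal G_b=\mathcal G_s$. So we obtain a memory, with $\mathcal R_{s,u}=\mathcal G_b$.

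In (4), the term $u=s_i$ vanishes. Group the other $u\in I_i$ by the splitting that separates them from $s_i$. Each group is an interval $(b,t]$, and by Jensen's inequality it contributes at most $\operatorname{err}(b,t;\mathcal G_b)$. The left-hand side of (4) is therefore at most $\varepsilon T$ plus the total cost of all splittings.

It remains to choose the splittings. Let $n=\lceil a/\varepsilon^3\rceil$ and $k=\lceil n/\varepsilon\rceil$. We perform $n$ rounds. Each round treats every current piece $J$ with $|J|\ge2$ and field $\mathcal G$ as follows.

First, we tile $J$ from left to right. The first stage is a *passive* tile. Suppose that the tiles so far end at $b$. If some $t\in J$ satisfies $\operatorname{err}(b,t;\mathcal G)>\varepsilon(t-b)$, take the largest such $t$ and call $(b,t]$ an *active* tile. Otherwise, $\{b+1\}$ is a passive tile.

Second, we split $J$ before every $k$-th tile, keeping the field $\mathcal G$. By the maximality of $t$, the contribution of a cut to the cost is at most the length of the following tile. For a suitable offset, the cost is thus at most $|J|/k$.

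Third, we split each resulting piece into its at most $k$ tiles. For an active tile $(b,t]$, let $D\in\mathcal F_b$ be the event that the sum attaining $\operatorname{err}(b,t;\mathcal G)$ is positive. We adjoin $D$ from stage $b+1$ to the end of the piece. We then refine this splitting by Lemma 1 with $\delta=1/(4k)$.

A round has total cost at most $2T/k$ and multiplies the number of atoms by a bounded factor. Conditioning the sum that defines $D$ on $\mathcal G\vee\sigma(D)$ preserves its $L^1$ norm. So (2) gives, for every active tile,

$$\sum_{u=b+1}^t\big(H_u(\mathcal G\vee\sigma(D))-H_u(\mathcal G)\big)\ge\varepsilon^2(t-b)/a .$$

Let $U$ be the total length of the pieces that are not single stages after round $n$. These stages belonged to active tiles in every round. The sum of all $H_u$ never exceeds $T$, so $n\varepsilon^2U/a\le T$, and $U\le\varepsilon T$.

Finally, we split these pieces into single stages without changing their fields, at cost at most $U$. The total cost is at most $2nT/k+\varepsilon T\le3\varepsilon T$. □

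### 3.2. Lattices That Preserve Formulas

A memory with $\sigma(\psi_t)\subseteq\mathcal N_t$ gives a lattice whose nodes carry the values of $\psi_t$. We write $\tilde\Theta$ for the value of a formula on this lattice. We write $\Theta^{\mathcal N}$ for its value on the original space with the filtration $\mathcal N_1\vee\dots\vee\mathcal N_t$.

**Theorem 2.** *For $n\in\mathbb N$ and $\varepsilon>0$ there is a $W=W(|\Xi|,n,\varepsilon)$ such that every finite filtered space with $\mathcal F_1$ trivial and an adapted $\Xi$-valued process $\psi$ has a memory with the following properties. It satisfies $\sigma(\psi_t)\subseteq\mathcal N_t$, it has at most $W$ atoms per stage, and*

$$|\Theta-\tilde\Theta|\le\varepsilon T,\qquad|\Theta-\Theta^{\mathcal N}|\le\varepsilon T$$

*for all formulas $\Theta$ on $[T]$ of depth at most $n$.*

*Proof.* Fix $\gamma\in(0,1)$ and put $\mathcal N^0_t=\sigma(\psi_t)$. For $j\in[n]$, let $(\mathcal N^j,\mathcal R^j)$ be given by Lemma 2 with $\mathcal A=\mathcal N^{j-1}$ and accuracy $\gamma^n$. We use the last of these memories, $(\mathcal N,\mathcal R)=(\mathcal N^n,\mathcal R^n)$.

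By the Markov property, the lattice value of a formula on $[s,t]$ is a function of the node in stage $s$. We regard it as an $\mathcal N_s$-measurable variable. Let $I^{(j)}$ denote the first $\lceil\gamma^j|I|\rceil$ stages of $I$. For two families of variables, $\approx$ means that their $L^1$ distances add up to at most $C\gamma T$, where $C$ depends only on $n$.

We prove the following by induction on $j\le n$. If the formulas $\Theta_i$ have depth at most $j$ and live on disjoint intervals $I_i=[s_i,t_i]$, then

$$\Theta_i\approx c(\Theta_i)+|I_i|Y_i,\qquad\Theta_i\approx\tilde\Theta_i,\qquad\Theta_i\approx\Theta_i^{\mathcal N},\tag{5}$$

where $Y_i\in[0,1]$ is $\mathcal N^j_v$-measurable for every $v\in I_i^{(j)}$.

The three types of formulas can be treated separately. For $f(\psi_s)$, the statement is exact. Maxima and minima preserve (5), because $I^{(j+1)}\subseteq I^{(j)}$ and $\mathcal N^j\subseteq\mathcal N^{j+1}$.

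It remains to treat $\Theta_i=c_i+\mathbb E[\sum_k\Theta_{ik}|\mathcal F_{s_i}]$, where the $\Theta_{ik}$ have depth at most $j<n$. Their intervals $I_{ik}=[s_{ik},t_{ik}]$ are disjoint, so the induction hypothesis provides variables $Y_{ik}$. Put

$$f_u=Y_{ik}\,|I_{ik}|/|I_{ik}^{(j)}|\quad\text{for }u\in I_{ik}^{(j)},$$

and $f_u=0$ elsewhere. Then $f_u$ is $\mathcal N^j_u$-measurable with values in $[0,\gamma^{-j}]$. By (4),

$$\Theta_i-c(\Theta_i)\approx\sum_{u\in I_i}\mathbb E[f_u|\mathcal F_{s_i}]\approx\sum_{u\in I_i}\mathbb E[f_u|\mathcal R^{j+1}_{s_i,u}].\tag{6}$$

Let $v_i$ be the last stage of $I_i^{(j+1)}$. The terms with $u<v_i$ in the last sum add up to at most $\gamma|I_i|$. The other terms are $\mathcal N^{j+1}_v$-measurable for all $v\in I_i^{(j+1)}$. Dividing their sum by $|I_i|$ and truncating at $1$ gives $Y_i$.

For the second relation in (5), we apply (4) for the final memory to the intervals $I_{ik}$:

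$$\tilde\Theta_{ik}-c(\Theta_{ik})\approx|I_{ik}|Y_{ik}=\sum_{u\in I_{ik}}\mathbb E[f_u|\mathcal F_{s_{ik}}]\approx\sum_{u\in I_{ik}}\mathbb E[f_u|\mathcal R_{s_{ik},u}].$$

To both ends we apply the transition operator from $s_i$ to $s_{ik}$, which is an $L^1$ contraction, and we sum over $k$. This gives

$$\tilde\Theta_i-c(\Theta_i)\approx\sum_{u\in I_i}\mathbb E[f_u|\mathcal R_{s_i,u}].$$

By (4) and (6), the right-hand side is $\approx\Theta_i-c(\Theta_i)$.

Finally, the induction hypothesis gives $\Theta_i^{\mathcal N}\approx\mathbb E[\Theta_i|\mathcal N_1\vee\dots\vee\mathcal N_{s_i}]$. This is $\approx\Theta_i$, because $Y_i$ is $\mathcal N_{s_i}$-measurable. Choosing $\gamma$ small enough finishes the proof. □

## 4. Problems of Bounded Depth

The dynamic programming equations of (1) nest $T$ maxima. We now show that a bounded depth suffices up to a small error per stage. The approximating formula depends only on the problem, so the same formula applies to the true process and to the lattice.

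### 4.1. Convex Constraints

We use induction on the dimension of the state, which requires a slightly larger class of problems.

**Definition 3 (Chain problems).** A *chain problem* of dimension $m$ on $I=[r,r']$ has compact convex sets $Q_u$ in finite-dimensional spaces and linear maps $\alpha_u,\beta_u$ on these spaces. The maps $\beta_u$ and $\alpha_{u+1}$ take values in a common space $E_u$ of dimension at most $m$, and $E_{r-1}=E_{r'}=\{0\}$.

A *path* on $[s,t]\subseteq I$ is a sequence $(w_s,\dots,w_t)$ with $\beta_uw_u=\alpha_{u+1}w_{u+1}$. Its *states* are $x_{s-1}=\alpha_sw_s$ and $x_u=\beta_uw_u$. It is *feasible* if $w_u\in Q_u$ for all $u$. The set $K$ of feasible paths on $I$ must be nonempty and satisfy $-\eta K\subseteq K$.

The decision maker chooses an adapted feasible path and, in stage $r'$, an index $j\in[N]$. She earns $\pi_u(w_u,\psi_u)$ in stage $u$, where $\pi_{r'}$ may depend on $j$. In addition she earns $\Theta_j$. The $\Theta_j$ are formulas on a common interval starting at $r'+1$, or they are all zero. The *value* $V$ is her optimal expected profit given $\mathcal F_r$.

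We replace $Q_u$ by the projection of $K$ on stage $u$, and we let $S_u$ be the projection of $K\cap(-K)$. Then $\eta Q_u\subseteq S_u\subseteq Q_u$. After passing to linear spans, we use $S_u$ as the unit ball for $w_u$, and $\beta_uS_u=\alpha_{u+1}S_{u+1}$ as the unit ball of $E_u$. The norm of a path is $\max_u\|w_u\|$.

The following facts are immediate:

- Feasible paths have norm at most $1/\eta$ and can be extended feasibly to $I$.
- Every state and every path extends to a path on $I$ of the same norm.
- $(1-\varepsilon)Q_u+\varepsilon S_u\subseteq Q_u$ for $\varepsilon\in[0,1]$.

We require that $\pi_u$ is defined for all $w_u$, varies by at most $1$ with $\psi_u$, and is $L_u$-Lipschitz in $w_u$. The *weight* of a set of stages is the sum of its $L_u$, and $B$ is the weight of $I$.

Below, $C$ denotes constants that depend only on $m$ and $\eta$. We fix $\varepsilon\in(0,1)$ and take $\delta>0$ sufficiently small in terms of $m,\eta,\varepsilon$.

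Partition $I$ into *tiles* from left to right. A tile that starts at $s$ ends at the first $t\ge s$ with the following property: every $x\in E_t$ with $\|x\|\le\delta$ is the final state of a path on $[s,t]$ that starts from $0$ and has norm at most $1$. Such a $t$ exists because $E_{r'}=\{0\}$.

Across a tile the state can be steered. Before the last stage of a tile, one linear quantity is almost conserved.

**Lemma 3.** *Let $[s,t]$ be a tile.*

1. *Every $x\in E_{s-1}$ is the initial state of a path on $[s,t]$ with final state $0$ and norm at most $2\|x\|/\delta$.*
2. *If $t>s$, there are a path $e$ on $I$ with $\|e\|\le1$ and states $\bar e_u$, and linear functionals $\ell_u$ on $E_u$ for $s-1\le u<t$, such that $\ell_u(\bar e_u)=1$ and*

$$|\ell_u(x_u)-\ell_{s-1}(x_{s-1})|\le8\delta\|w\|\quad\text{for every path }w\text{ with states }x_u.\tag{7}$$

*Proof.* For the first part, extend $x$ to a path of norm $\|x\|$. Then subtract a path from $0$ with the same final state and norm at most $\|x\|/\delta$.

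For the second part, the states at $t-1$ that can be reached from $0$ with norm at most $1$ form a compact, convex, symmetric set. It does not contain the ball of radius $\delta$. So there is a functional $\varphi$ of norm $1$ on $E_{t-1}$ with $|\varphi|\le\delta$ on this set. Choose a path $e$ with $\|e\|\le1$ and $\varphi(\bar e_{t-1})=1$.

Let $s-1\le u<t$. A path with $x_u=0$ can be replaced by zero up to stage $u$. On the subspace of such paths, $w\mapsto\varphi(x_{t-1})$ therefore has norm at most $\delta$. By the Hahn-Banach theorem, there is a functional $\varphi_u$ on $E_u$ with

$$|\varphi(x_{t-1})-\varphi_u(x_u)|\le\delta\|w\|$$

for all paths. In particular, $|\varphi_u(\bar e_u)-1|\le\delta$. For $\delta\le1/2$, the functional $\ell_u=\varphi_u/\varphi_u(\bar e_u)$ satisfies $|\ell_u(x_u)-\varphi(x_{t-1})|\le4\delta\|w\|$, which gives (7). □

Put $h=\lceil2/(\varepsilon\eta\delta)\rceil$ and $k=\lceil2h/\varepsilon\rceil\le C/(\varepsilon^2\delta)$.

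**Lemma 4.** *The tiles can be grouped into intervals $J$ of at most $k$ tiles, called chunks, such that*

$$\Big|V-\mathbb E\Big[\sum_JV_J\,\Big|\,\mathcal F_r\Big]\Big|\le C\varepsilon B .$$

*Here $V_J$ is the value of the problem restricted to $J$, with initial state $0$ and free final state. Only the last chunk includes $j$ and $\Theta_j$.*

*Proof.* End the chunks at the tiles whose numbers lie in one residue class modulo $k$. Let $\chi_i=\min(1,d_i/h)$, where $d_i$ is the distance from $i$ to this class. For a suitable class, the tiles with $\chi_i<1$ have weight at most $2hB/k\le\varepsilon B$.

Let $w$ be an adapted feasible path that enters tile $i$ in state $x$. On this tile, replace $w$ by $(1-\varepsilon)\chi_iw$ plus the path from Lemma 3.1 with initial state $(1-\varepsilon)(\chi_{i-1}-\chi_i)x$. The added path has norm at most $2/(h\eta\delta)\le\varepsilon$.

The result is an adapted feasible path whose state vanishes at the end of every chunk. It is within $C\varepsilon$ of $w$ on tiles with $\chi_i=1$, and within $C$ elsewhere. Its profit therefore changes by at most $C\varepsilon B$. Applying this to an optimal policy for $V$ gives one inequality. Applying it to optimal policies for the $V_J$ and concatenating them gives the other. □

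Next we remove the almost conserved quantity from the state. Let $X_u$ be the set of states of feasible paths at stage $u$. For a tile $[s,t]$ and $x\in X_{s-1}$, a *slice path from $x$* is a sequence $w_u\in Q_u+\varepsilon S_u$, $u\in[s,t]$, with $\alpha_sw_s=x$ and

$$\ell_u(\alpha_{u+1}w_{u+1})=\ell_{s-1}(x),\qquad\beta_uw_u-\alpha_{u+1}w_{u+1}=\zeta_u\bar e_u\qquad(s\le u<t)$$

for some scalars $\zeta_u$. Put $Z_u=\zeta_s+\dots+\zeta_u$, $Z_{s-1}=0$, and $Z=Z_{t-1}$. The *lift* $\hat w_u=w_u+Z_{u-1}e_u$ is a path from $x$ with final state $\beta_tw_t+Z\bar e_t$. If $t=s$, we put $e=0$.

**Lemma 5.** *Every slice path satisfies $|Z_u|\le C\delta$, and every feasible path from $x$ is the lift of a slice path. After a translation, the slice paths are the feasible paths of a chain problem of dimension $m-1$ with parameter $\varepsilon\eta/8$. Passing to its norms multiplies Lipschitz constants by at most $C$.*

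*Proof.* The states of the lift satisfy $\ell_u(\hat x_u)=\ell_{s-1}(x)+Z_u$. By (7),

$$\max_u|Z_u|\le8\delta\big(1/\eta+1+\max_u|Z_u|\big),$$

which proves the first claim.

Conversely, given a feasible path $\hat w$ from $x$, define $Z_u=\ell_u(\hat x_u)-\ell_{s-1}(x)$ and $w_u=\hat w_u-Z_{u-1}e_u$. Then $w$ is a slice path with $w_u\in Q_u+(\varepsilon/2)S_u$, and it is adapted if $\hat w$ is.

Let $c$ be one such slice path. Every slice path $w$ satisfies $\|w-c\|\le4/\eta$, so $c-(\varepsilon\eta/8)(w-c)$ is again a slice path. The same bound compares the norms. Finally, consecutive stages of a slice path are linked only by an equation in $E_u/\mathbb R\bar e_u$, which has dimension at most $m-1$. □

We will replace $Z$ by its conditional mean. The next lemma controls the resulting discrepancies. Number the tiles of a chunk from $1$, and let $e^i$ be the path $e$ of tile $i$. Let $\bar e^{\,i}$ be its state at the end of that tile.

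**Lemma 6.** *Let $\mu_i$ be martingale differences with $|\mu_i|\le C\delta$, and let $\rho_i$ be random states at the end of tile $i$. Suppose both are known at that time. Then there are paths $D^i$ on tile $i$, known before the tile begins, such that $D^1=0$,*

$$\text{initial state of }D^{i+1}=\text{final state of }D^i+\mu_i\bar e^{\,i}+\rho_i,$$

*and $\max_i\|D^i\|\le\Gamma+\sum_i\|\rho_i\|$ for a random variable $\Gamma$ with $\mathbb E\Gamma\le C\delta k^{2/3}$.*

*Proof.* Continue each $\rho_i$ by a path of norm $\|\rho_i\|$ and each $\mu_i\bar e^{\,i}$ by $\mu_ie^i$, and add these paths. Whenever $q=\lceil k^{2/3}\rceil$ paths of the second kind have accumulated, replace their sum by a path of least norm with the same current state.

The paths that have not yet been replaced have total norm at most $Cq\delta$. The state at a replacement is a sum of $q$ martingale differences of norm at most $C\delta$. By John's theorem, the norm of $E_u$ is within a factor $\sqrt m$ of a Euclidean norm, so this state has expected norm at most $C\delta\sqrt q$. There are at most $k/q$ replacements, which gives $\mathbb E\Gamma\le C\delta(q+k/\sqrt q)$. □

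Since $k\le C/(\varepsilon^2\delta)$, taking $\delta$ small ensures that

$$\mathbb E\Gamma+k\delta^2\le\varepsilon^3.\tag{8}$$

**Theorem 3.** *For $m,\eta,N,\varepsilon$ there is an $n$ with the following property. For every chain problem with these parameters there is a formula $\Theta$, of depth at most $n$ plus the largest depth of the $\Theta_j$, such that $|V-\Theta|\le\varepsilon B$ on every finite filtered space.*

*Proof.* If $m=0$, the stages decouple and $V$ is itself a formula of the required depth. Let $m\ge1$. It suffices to obtain the error $C\varepsilon B$. By Lemma 4, we only need to approximate the value $V_J$ of each chunk within $C\varepsilon B_J$, where $B_J$ is its weight. Expectations and probabilities below are conditional on the information at the first stage of $J$.

*A recursion over the tiles.* Put $\Lambda=3B_J/(\eta\varepsilon)$. For tile $i=[s,t]$, let $Y_i$ be a $\delta^2$-net of $X_t$ that contains $0$, and put $Y_0=\{0\}$. The sizes of these nets can be bounded in terms of $m,\eta,\delta$.

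For the last tile and $x\in Y_{i-1}$, let $U_i(x)$ be the optimal value over adapted slice paths from $x$. In the last chunk this includes $j$ and $\Theta_j$. For the other tiles, put

$$U_i(x)=\max_{|z|\le1}\ \min_{|\lambda|\le\Lambda}\ \max_{w,y}\ \mathbb E\Big[\sum_{u=s}^t\pi_u(w_u,\psi_u)+\lambda(Z-z)-\Lambda\|\beta_tw_t+z\bar e_t-y\|+U_{i+1}(y)\,\Big|\,\mathcal F_s\Big].\tag{9}$$

Here $w$ is an adapted slice path from $x$, and $y\in Y_i$ is chosen in stage $t$.

*The recursion has bounded depth.* The term $\lambda Z$ is an affine function of the slice path and is bounded by $\Lambda$. Apply the Hahn-Banach theorem to the maximum norm of the chain problem in Lemma 5. It shows that $\lambda Z$ is a constant plus a sum of linear stage profits of total weight at most $\Lambda$.

Suppose that the $U_{i+1}(y)$ have been replaced by formulas. The innermost maximum in (9) is then a chain problem of dimension $m-1$ with $|Y_i|$ indices and weight at most $CB_J/\varepsilon$. The last tile also gives a chain problem of dimension $m-1$, with at most $N$ indices.

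We apply the induction hypothesis with accuracy $\varepsilon^2/k$, and we restrict $z$ and $\lambda/\Lambda$ to grids of mesh $\varepsilon^2/k$. Each tile adds an error of at most $C\varepsilon B_J/k$ and a bounded amount of depth. So $U_1(0)$ is within $C\varepsilon B_J$ of a formula of the required depth. It remains to compare $U_1(0)$ with $V_J$.

*Proof that $V_J\ge U_1(0)-C\varepsilon B_J$.* Fix an atom of $\mathcal F_s$ and an optimal $z$ in (9). By the minimax theorem, there is a randomized choice of $(w,y)$ that attains $U_i(x)$ when the term $\lambda(Z-z)$ is replaced by $-\Lambda|\mathbb E[Z|\mathcal F_s]-z|$.

Use these choices tile by tile with independent randomization, starting from $y_0=0$. Let $\bar Z$ be the mean of $Z$ given the past at the beginning of tile $i$, and put

$$\mu_i=Z-\bar Z,\qquad\rho_i=\beta_tw_t+\bar Z\bar e_t-y_i .$$

Then $U_1(0)$ is at most the expected profit of $w$ minus $\Lambda\,\mathbb E\sum_i\|\rho_i\|$.

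The lift on tile $i$ ends at $y_i+\mu_i\bar e^{\,i}+\rho_i$, while the next lift starts at $y_i$. With $D$ from Lemma 6, $\hat w+D$ is therefore a path on the whole chunk. As long as $\|D^i\|\le\varepsilon$, its components lie in $Q_u+3\varepsilon S_u\subseteq(1+3\varepsilon)Q_u$.

We follow $(\hat w+D)/(1+3\varepsilon)$ until the first tile with $\|D^i\|>\varepsilon$, and from there we continue in any feasible way. This policy is within $C\varepsilon$ of $w$ before that tile and within $3/\eta$ of $w$ afterwards. By Markov's inequality, its expected loss relative to $w$ is at most

$$C\varepsilon B_J+\frac{3B_J}{\eta}\,\mathbb P\big(\max_i\|D^i\|>\varepsilon\big)\le C\varepsilon B_J+\Lambda\,\mathbb E\Big[\Gamma+\sum_i\|\rho_i\|\Big].$$

Independent randomization cannot increase $V_J$, so (8) gives the claim.

*Proof that $U_1(0)\ge V_J-C\varepsilon B_J$.* Let $w^*$ be optimal for $V_J$, with states $x^*_u$. We construct choices in (9) and the paths $D^i$ of Lemma 6 together.

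Suppose that $\|D^i\|\le\varepsilon/2$ and that $(1-\varepsilon)w^*-D^i$ starts at $y_{i-1}$. This path is feasible, so it is the lift of a slice path $w$. Choose $z=\mathbb E[Z|\mathcal F_s]$ and put $\mu_i=Z-z$. Then

$$\beta_tw_t+z\bar e_t=(1-\varepsilon)x^*_t-\big(\text{final state of }D^i+\mu_i\bar e^{\,i}\big).$$

The term in brackets has norm at most $\varepsilon$, so this point lies in $X_t$. Write it as $y_i+\rho_i$ with $y_i\in Y_i$ and $\|\rho_i\|\le\delta^2$. Then $(1-\varepsilon)w^*-D^{i+1}$ starts at $y_i$, and the construction continues.

At the first tile with $\|D^i\|>\varepsilon/2$, we instead use any slice path, again with $z=\mathbb E[Z|\mathcal F_s]$. We choose $y_i=0$, use zero paths afterwards, and set the remaining $\mu$ and $\rho$ to zero. By (8), this happens with probability at most $2\varepsilon^2$. It costs at most $C(B_J+\Lambda)\le CB_J/\varepsilon$.

Our choice of $z$ makes the term with $\lambda$ vanish in conditional expectation. Hence $U_1(0)$ is at least the expected profit of these choices, including the penalties. Outside the exceptional event, $\|w-w^*\|\le C\varepsilon$ and the penalties add up to at most $\Lambda k\delta^2$. The total expected loss is at most $C\varepsilon B_J$. □

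### 4.2. Binary Decisions

We use the following theorem of Simon (1990). Consider a morphism from nonempty words to a finite semigroup $S$. Every word is the root of a tree of height at most $9|S|$ whose leaves are letters and whose inner nodes are the concatenations of their children. If a node has more than two children, they all have the same idempotent image in $S$.

**Theorem 4.** *For $m$ and $\varepsilon$ there is an $n$ with the following property. For every problem (1) with binary decisions and profits in $[0,1]$, there is a formula $\Theta$ of depth at most $n$ such that $|V-\Theta|\le\varepsilon T$ on every finite filtered space.*

*Proof.* Let $M=2^m$. Delete the transitions that lie on no feasible trajectory. If a state then has no successor in some stage, give it the successors of a state that has some. This does not change $K$.

Each stage is now a relation on $M$ states, and each interval is a word with an image in the semigroup of relations. We prove the following by induction on the height of a Simon tree for an interval $I$.

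> Let the final state $y$ in $I$ earn $\Theta_y$, where the $\Theta_y$ are constants or formulas on a common interval directly after $I$. Suppose they always differ by at most $\Delta$. Then the value from any initial state is within $\varepsilon(|I|+\Delta)$ of a formula. Its depth exceeds that of the $\Theta_y$ by an amount depending only on $M$, $\varepsilon$, and the height.

Applying this to $I=[T]$ with $\Theta_y=0$ proves the theorem.

For a single stage, the statement is exact. It also passes to a concatenation of a bounded number of intervals, by backward recursion with a smaller $\varepsilon$. Indeed, the intermediate values for different states differ by at most $|I|+\Delta$. This settles all nodes with a bounded number of children.

*A restricted problem.* Now let $I$ consist of many factors with the same idempotent image $\to$, which is a transitive relation. Call $x$ *recurrent* if $x\to x$. Call $x$ and $y$ *equivalent* if $x=y$ or $x\to y\to x$.

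Choose $h>M$ with $(1-1/M)^{h-M}\le\varepsilon$, and put $k=\lceil(h+1)/\varepsilon\rceil$. Cut $I$ into chunks of $k$ factors, allowing between $k$ and $2k$ factors in the first and last chunk. The *zone* of a cut consists of the factor before it and the $h$ factors after it. For a suitable offset, the zones have total length at most $\varepsilon|I|$.

Group the chunks into at most $2/\varepsilon+3$ consecutive *segments*. Each segment is a single chunk or has length at most $\varepsilon|I|$, and the first and last chunk are segments of their own. The restriction is that, in a segment with several chunks, all chunks must end in the same recurrent state.

*The restriction costs little.* Fix a policy, called the leader, and let $x_i$ be its state after factor $i$. The sequence $(x_i)$ changes its equivalence class fewer than $M$ times. If $x_i$ and $x_{i+1}$ are equivalent, they are recurrent.

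We define a randomized follower that obeys the restriction. After factor $i$, its state is either $x_i$ or equivalent to a recurrent state among $x_0,\dots,x_i$. In the second case, let $z_i$ be the latest recurrent state among these. The follower can then reach any state equivalent to $z_i$ in one factor.

In a segment with one chunk, the follower copies the leader whenever they start a factor in the same state. Otherwise it moves to a uniformly random state equivalent to $z_i$.

In a segment with several chunks, the follower first fixes a recurrent state $z$. If the two start apart, it takes $z=z_i$. If they start together, it copies the leader until the latter is in a recurrent state $z$, which takes fewer than $M$ factors. From then on it acts as follows:

- In the last factor of each chunk, it moves to $z$.
- In any other factor that they start apart, it moves to a uniformly random state equivalent to $z$.
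- In any other factor that they start together, it copies the leader as long as the class of $z$ remains reachable at the end of the factor. Otherwise it moves to that class.

Condition on the data. Segments with several chunks in which the leader changes class have total length at most $M\varepsilon|I|$. Consider a chunk of any other segment. Among its first $h$ factors, the leader keeps its class in at least $h-M$. In each of these, a follower that is apart meets the leader with probability at least $1/M$. With probability at least $1-\varepsilon$, the two therefore agree on the chunk outside the zones.

Hence they differ in at most $(M+2)\varepsilon|I|$ stages in expectation. Their final states differ with probability at most $\varepsilon$. The restriction thus loses at most $(M+2)\varepsilon(|I|+\Delta)$.

*The restricted problem has bounded depth.* There is a bounded number of segments, so we can treat them by backward recursion. A single chunk is a bounded concatenation of factors, to which the induction hypothesis applies.

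Suppose that only some final states of a chunk are allowed and that one of them is reachable. We can enforce this by giving all other states the smallest allowed payoff minus the length of the chunk. The penalty is exact: just before all allowed states become unreachable, a policy can move to one of them without loss.

It follows that the value $P_J(z)$ of a chunk $J$ from $z$ to $z$ is within $\varepsilon'|J|$ of a formula on $J$ of bounded depth, for any fixed $\varepsilon'>0$. Now consider a segment with several chunks. Its value is that of its first chunk, where only recurrent final states $z$ are allowed. The payoff of $z$ is the conditional expectation of the sum of the $P_J(z)$ over the later chunks, plus the payoff of $z$ after the segment. By Definition 1, this sum adds only one level of depth. Choosing $\varepsilon'$ small enough and rescaling $\varepsilon$ completes the induction. □

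### 4.3. Proof of the Main Result

*Proof of Theorem 1.* We make the reductions of Section 2.3.

Under Assumption 3(a), problem (1) is a chain problem in the variables $w_t=(x_{t-1}-c_{t-1},\,x_t-c_t)$, with $c_0=x_0$. We extend the profits to all $x$ by projecting onto $[-1,1]^m$. Since $S_t\subseteq[-1,1]^{2m}$, we may take $L_t=1$, so Theorem 3 applies with $B=T$. Under Assumption 3(b), Theorem 4 applies.

In both cases there is a depth $n=n(m,\eta,\varepsilon)$ such that each problem has a formula of depth at most $n$ that is within $\varepsilon T$ of its value on every finite filtered space.

Take the memory from Theorem 2 for this $n$. We evaluate the formula on the original space, on the lattice, and with the filtration generated by the nodes. The optimal values in the last two cases are then within $3\varepsilon T$ of $V$. Rescaling $\varepsilon$ finishes the proof. □

## 5. Lower Bounds

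Theorem 1 bounds the dimension of the decisions and keeps the data out of the hard constraints. The next result shows that the first restriction cannot be dropped, and that the second cannot be dropped in the binary case.

**Theorem 5.** *For every $n$ there is a process with values in $\{-1,0,1\}$ and $T=3n+1$ stages with the following property. A lattice needs at least $e^{n/6}$ nodes in some stage if it has error at most $T/40$ on either of the following classes:*

1. *the problems with $m=n$ that satisfy Assumption 2 and Assumption 3(a) with $\eta=1$;*
2. *the problems with one binary decision per stage and profits in $[0,1]$, where $\mathcal X_t$ may depend on $\xi_t$.*

*Proof.* Let $b_1,\dots,b_n$ be independent random signs. Put $\boldsymbol\xi_{i+1}=\boldsymbol\xi_{n+1+i}=b_i$, let all other values be $0$, and use the natural filtration. A guess for $b_i$ is *early* if it is fixed in stage $i$, and *late* if it is fixed in stage $i+1$.

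For a lattice with nodes $N_t$, put $G_{i,t}=\mathbb E[g(\tilde{\boldsymbol\xi}_{n+1+i})|N_t]$, where $g:\mathbb R\to[-1,1]$ is specified below.

In case 1, let $g$ be the projection onto $[-1,1]$. Coordinate $i$ of $x_t$ stores a guess in $[-1,1]$, which earns its product with $g(\xi_{n+1+i})$. The problem with only early guesses has value $0$, and the one with only late guesses has value $n$. Their lattice values are $\sum_i\mathbb E|G_{i,i}|$ and $\sum_i\mathbb E|G_{i,i+1}|$.

In case 2, let $g$ be the sign, with $g(0)=1$. For each $i$, consider the problem that stores a single guess for $b_i$. In stage $n+1+i$, the constraint sets the decision to $1$ if the guess equals $g(\xi_{n+1+i})$, and to $0$ otherwise. The decision is then frozen, and it is the profit in each of the last $n$ stages. The early and late problems have values $n/2$ and $n$. Their lattice values are $n(1+\mathbb E|G_{i,i}|)/2$ and $n(1+\mathbb E|G_{i,i+1}|)/2$.

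Since $T/40\le n/10$, both cases give

$$\sum_{i=1}^n\mathbb E|G_{i,i+1}-G_{i,i}|\ge3n/5 .$$

For $t\le n+1$, the variable $G_{i,t}$ is the conditional mean of a function of $N_{n+1}$ that is bounded by $1$. Let $W$ be the number of nodes in stage $n+1$. The chain rule for mutual information, the Markov property, and Pinsker's inequality yield

$$\log W\ge\sum_{i=1}^nI(N_{n+1};N_{i+1}\,|\,N_i)\ge\frac12\sum_{i=1}^n\big(\mathbb E|G_{i,i+1}-G_{i,i}|\big)^2\ge\frac{9n}{50}\ge\frac n6 .\qquad\square$$

## 6. Conclusion

For programs with decisions of fixed dimension, Lipschitz profits, and deterministic constraints that are binary or convex with a uniform Slater condition, a fixed error per stage is attainable with a lattice whose width does not grow with the horizon. The data process needs only a moment bound. Markov structure, continuity, and mixing may make a good lattice small and easy to find, but they are not needed for its existence.

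Three questions remain open. The first is the true size of $W$, since Theorem 5 is very far from our upper bound. The second is whether the Slater condition can be removed for convex constraints; Theorem 4 shows that binary problems need no such condition. The third is how to extract a near-optimal out-of-sample policy efficiently from the solved lattice problem.

## References

N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20(4):451–476, 2000.

V. Bally and G. Pagès. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli*, 9(6):1003–1049, 2003.

D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.

T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *Proceedings of STACS*, 2013.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

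D.N. Hoover and H.J. Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 286(1):159–201, 1984.

M. Kaut, K.T. Midthun, A.S. Werner, A. Tomasgard, L. Hellemo, and M. Fodstad. Multi-horizon stochastic programming. *Computational Management Science*, 11:179–193, 2014.

A. Kiszka and D. Wozabal. A stability result for linear Markovian stochastic optimization problems. *Mathematical Programming*, 191:871–906, 2022.

R.H. Leon and A.D. Kara. Discrete-time stochastic control beyond i.i.d. noise. arXiv:2611.14088, 2026.

H. Park and G.A. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299, 2025.

G.Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

T. Rigaut, P. Carpentier, J.-P. Chancelier, and M. De Lara. Decomposition methods for dynamically monotone two-time-scale stochastic optimization problems. arXiv:2303.03985, 2023.

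A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1):1–8, 2006.

I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72(1):65–94, 1990.

E. Szemerédi. Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, pages 399–401. CNRS, 1978.

D. Wozabal. Stability of Markovian stochastic programming. Preprint, Vrije Universiteit Amsterdam.
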